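# Universality Without Independence: Symmetric Convex Least Squares Reduces to Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Universality theorems for regularized least squares usually rely on independence in the sensing matrix or on separability of the regularizer. We show that symmetric convex problems need neither. Take two ensembles of $m\times n$ matrices, with $m$ proportional to $n$ and arbitrary dependence among the entries. Suppose that their average costs in every generalized ridge regression agree outside events of superexponentially small probability. Then the same holds for every even convex regularizer of quadratic growth, with Gaussian noise and any signal that is an odd Lipschitz function of a Gaussian vector. For strongly convex regularizers, all pseudo-Lipschitz statistics of the solution also agree.

For matrices of bounded norm, we obtain universality of the LASSO cost for these signals without restricted isometry. We also give a necessary and sufficient trace criterion for universality, in the same superexponential sense, of finitely many steps of odd Lipschitz first-order methods. Counterexamples show that the main theorem needs evenness and convexity, and that no fixed exponential rate can replace the superexponential one.

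## 1 Introduction

A signal $x_0\in\mathbb R^n$ is measured as $y=Ax_0+\nu$ and estimated by a minimizer $\hat x$ in

$$\Phi(A)=\frac1n\min_x\Big\{\frac12\|y-Ax\|^2+f(x)\Big\}.\tag{1}$$

Panahi and Hassibi [1] proved that the asymptotics of (1) are the same for a large class of matrices with i.i.d. entries. They exchange one row at a time. Each exchange is governed by a resolvent $(A^TA+H)^{-1}$, where $H$ is the Hessian of $f$ at the current solution.

This suggests a question: is independence needed for anything other than computing such resolvents? If it is not, universality for nonlinear estimators becomes a problem about ridge regression, that is, about random matrix spectra. There are two obstacles. The Hessian depends on $A$, and a general random matrix has no independent rows to exchange.

We prove the reduction for even convex regularizers and symmetric signals, when the resolvent traces agree with superexponential probability. Instead of revealing the matrix gradually, we reveal the signal and the noise. The conditional mean of the solution is then a martingale, and each small increment is governed by a ridge problem. After smoothing, only exponentially many such problems occur. A union bound compares the given matrix with a system that uses a fresh matrix at every step, and convex duality makes the comparison two-sided.

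### 1.1 Relation to Previous Work

The Gaussian asymptotics of (1) are derived in [2, 3]. Universality for independent entries is studied in [1, 4, 5], and for independent rows in [6, 7]. Koehler and Sohn [8] treat least squares over convex sets when the independent rows satisfy concentration conditions that include a bound on quadratic forms. Yaakoubi et al. [9] replace certain smooth regularizers by quadratic ones, again for independent samples. Block dependence and mixing between samples are considered in [10].

Closest in purpose is the work of Dudeja, Sen and Lu [11]. They give spectral conditions for universality of nearly deterministic matrices, for separable regularizers. Lovig, Wang and Fan [12] treat non-separable message passing, for independent entries and under a structural condition on the nonlinearities.

Our main theorem assumes no independence, separability or smoothness, and neither ensemble has to be Gaussian. It does not contain the earlier results, which allow asymmetric problems or matrices with less randomness.

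We borrow several ideas. Smoothing a value function to obtain a smooth subsolution is Krylov's method [13]. Martingale control appears in random optimization in [14]. Our approximation lemma is a variant of Lasry–Lions regularization [15], and our encoding of algorithms adapts Fitzpatrick's function [16]. We extract statistics by perturbing the cost, as in [1].

## 2 Main Results in Detail

Throughout, $m/n\to\gamma\in(0,\infty)$. All objects may depend on $n$, except the constant $K\ge1$. The random $m\times n$ matrices $A,A'$ are drawn independently of each other and of the signal and noise. Nothing is assumed about dependence within either matrix. The noise is $\nu\sim\mathcal N(0,\sigma^2I)$, independent of $x_0$, with $0\le\sigma\le K$. A bar, as in $\bar\Phi(A)$, denotes the average over signal and noise with the matrix fixed.

Put $\langle s\rangle=(n+\|s\|^2)^{1/2}$. A function $g$ is *$K$-pseudo-Lipschitz* if $|g(0)|\le Kn$ and

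$$|g(s)-g(s')|\le K(\langle s\rangle+\langle s'\rangle)\|s-s'\|.$$

### 2.1 Ridge Equivalence

**Definition 1.** We write $Z\simeq Z'$ if $\frac1n\log\Pr(|Z-Z'|>\epsilon)\to-\infty$ for every $\epsilon>0$. The matrices $A,A'$ are *ridge equivalent* if

$$\frac1n\operatorname{Tr}S(A^TA+H)^{-1}\simeq\frac1n\operatorname{Tr}S(A'^TA'+H)^{-1}\tag{2}$$

for all deterministic sequences of symmetric $S$ and $H\succ0$ with $\|S\|,\|H\|,\|H^{-1}\|$ bounded.

**Definition 2.** A signal is *symmetric-regular* if $x_0=X(\xi)$, where $\xi$ is a standard Gaussian vector of dimension at most $Kn$ and $X$ is odd and $K$-Lipschitz. A regularizer is *symmetric-regular* if it is convex and even, $f(0)=0$, and

$$K^{-1}\|x\|^2-Kn\le f(x)\le K\langle x\rangle^2.\tag{3}$$

For example, $f$ may be a ridge term plus any seminorm bounded by a constant times $\sqrt n\|x\|$. This includes suitably scaled group, sorted $\ell_1$, total variation and nuclear norms.

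### 2.2 Convex Regularization

**Theorem 1.**

1. *The matrices $A,A'$ are ridge equivalent if and only if $\bar\Phi(A)\simeq\bar\Phi(A')$ for all $K$, all noise levels, and all symmetric-regular signals and regularizers.*

*In the remaining parts, assume that they are ridge equivalent.*

2. *Let the signal and regularizer be symmetric-regular, with $f$ also $K^{-1}$-strongly convex. For every $K$-pseudo-Lipschitz $g$, the statistic $Z=g(\hat x,x_0)/n$ satisfies $\bar Z(A)\simeq\bar Z(A')$.*

3. *If $\|A\|,\|A'\|\le K$ almost surely, both conclusions hold without the upper bound in (3). The regularizer may then take the value $+\infty$, provided that it is lower semicontinuous.*

4. *Let $\|A\|,\|A'\|\le K$ almost surely. Let $x_0$ be deterministic and let $f$ be convex and $K\sqrt n$-Lipschitz, not necessarily even. Multiply the columns by independent uniform signs and restrict (1) to $\|x-x_0\|_\infty\le K$. Then $\bar\Phi(A)\simeq\bar\Phi(A')$, where the bar also averages over the signs.*

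### 2.3 The Original LASSO

The $\ell_1$ norm violates the lower bound in (3). In [1], the passage from the elastic net to the LASSO uses restricted isometry. For symmetric signals, a bound on the operator norm suffices.

**Theorem 2.** *Let $A,A'$ be ridge equivalent, with norms at most $K$ almost surely. Let the signal be symmetric-regular and $f=\lambda\|\cdot\|_1$, where $K^{-1}\le\lambda\le K$. Then $\bar Z(A)\simeq\bar Z(A')$ for each of*

$$Z=\Phi,\qquad Z=\|y-A\hat x\|^2/n,\qquad Z=\|\hat x\|_1/n.$$

We make no claim about other statistics of the LASSO solution without a ridge term.

**Remark.** In Theorem 1.1–1.3 and Theorem 2, each quantity concentrates around its average. These results also hold for signals with i.i.d. entries from a fixed symmetric law of finite variance. Hence limits in probability for these problems transfer from $A'$ to $A$. When $A'$ is i.i.d. Gaussian, this includes the limits given by the essential optimization of [1]. We justify these statements in Section 4.5.

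### 2.4 Generalized Results

Theorem 1 comes from a nonasymptotic result that also allows general losses. For a subspace $V\subset\mathbb R^d$, a standard Gaussian $\zeta\in\mathbb R^k$, and $k+d\le Kn$, put

$$\Psi(V,F)=\mathbb E_\zeta\min_{z\in V}F(\zeta,z).$$

Section 3 defines admissible objectives, objectives of least squares type, and a class $\mathcal C_L$ of well-conditioned objectives. For independent random subspaces $V,V'$, set

$$\pi(L,\delta)=\sup_Q\Pr\big(|\Psi(V,Q)-\Psi(V',Q)|>\delta n\big),$$

where $Q$ ranges over the quadratic forms in $\mathcal C_L$.

**Theorem 3.** *For all $K$ and $\epsilon>0$ there is $L=L(K,\epsilon)$ with the following properties.*

1. *Every $K$-admissible $F$ satisfies*
$$\Pr\big(|\Psi(V,F)-\Psi(V',F)|>\epsilon n\big)\le e^{Ln}\pi(L,1/L).\tag{4}$$
2. *If $F$ is also $K^{-1}$-strongly convex in $z$, with minimizer $\hat z$, then (4) holds for $\mathbb E_\zeta\, g(\zeta,\hat z)$ in place of $\Psi$, for every $K$-pseudo-Lipschitz $g$.*
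3. *If $F$ is of least squares type and $g$ depends only on $(\xi,v)$, the supremum defining $\pi$ may be restricted to forms of least squares type with the same $\sigma$.*

Theorem 3 also applies to algorithms that do not minimize a convex function. Consider a fixed number $\ell$ of steps

$$s^0=\zeta,\qquad v^t=\phi_t(s^{t-1}),\qquad w^t=B_tv^t,\qquad s^t=(s^{t-1},v^t,w^t),\tag{5}$$

where each $B_t$ is prescribed to be $A$ or $A^T$, and each $\phi_t$ is deterministic, odd and $K$-Lipschitz.

Call $A,A'$ *trace equivalent* if $\frac1n\operatorname{Tr}p(A)\simeq\frac1n\operatorname{Tr}p(A')$ for every product $p$ of fixed length. Each factor is $A$, $A^T$, or a deterministic matrix with bounded norm and dimensions $O(n)$.

**Theorem 4.** *Let $A,A'$ have norms bounded by a constant almost surely. They are trace equivalent if and only if $\bar Z(A)\simeq\bar Z(A')$ for every iteration (5) and every $Z=g(s^\ell)/n$ with $g$ pseudo-Lipschitz. Here the bar averages over $\zeta$.*

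### 2.5 Remarks on the Hypotheses

**Proposition 1.**

1. *Let $a_1,a_2,\dots$ be the rows, or the columns, of $A$. Suppose there are deterministic $0\preceq\Sigma_i\preceq KI$ and $\delta_n\to0$ such that, almost surely for every $i$,*
$$\sup_{\|M\|\le1}\Pr\Big(\big|a_i^TMa_i-\tfrac1m\operatorname{Tr}\Sigma_iM\big|>\delta_n\ \Big|\ a_1,\dots,a_{i-1}\Big)\le\delta_n.\tag{6}$$
*Then $A$ is ridge equivalent to the matrix $G$ with independent rows, respectively columns, $\mathcal N(0,\Sigma_i/m)$. If the events $\|A\|\le K$ and $\|G\|\le K$ have probability at least $1/2$, the matrices conditioned on them are trace equivalent.*

2. *Suppose both ensembles satisfy $\Pr(|\phi-\mathbb E\phi|>t)\le2e^{-t^2/\alpha_n}$ for every function $\phi$ that is 1-Lipschitz in Frobenius norm, where $\alpha_n\to0$. Then (2) holds as soon as the expectations of its two sides differ by $o(1)$.*

3. *Ridge equivalence survives a change of law with density at most $e^{Kn}$. It also survives a perturbation of rank at most $r_n=o(n)$, which may depend on the matrix.*

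4. *Let $A$ have entries $\pm m^{-1/2}$ and entropy at least $mn-o(n^2)$ bits, and let $A'$ have i.i.d. $\mathcal N(0,1/m)$ entries. Then the differences of averages in Theorem 1.1 and 1.2 tend to zero in probability.*

Condition (6) holds for centered i.i.d. entries drawn from a fixed law of unit variance and scaled by $m^{-1/2}$ [17]. Part 4 allows any dependence compatible with the entropy bound.

**Proposition 2.**

1. *Theorem 1.1 fails if either evenness or convexity of $f$ is dropped.*
2. *Fix any $L>0$. Let $m=\lfloor n/2\rfloor$ and let $A'$ have i.i.d. $\mathcal N(0,1/m)$ entries. There is an ensemble $A$ for which every deviation probability in (2) is eventually at most $e^{-Ln}$, and yet, for one symmetric-regular signal and regularizer, $\Phi(A)\to0$ in probability while $\Phi(A')\ge c>0$ with probability tending to one.*

## 3 Definitions

Write $s=(\zeta,z)\in\mathbb R^k\times\mathbb R^d$.

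**Definition 3 (objectives).**

1. $F$ is *$K$-admissible* if it is $K$-pseudo-Lipschitz, convex in $z$, even in $s$, and $F(s)\ge K^{-1}\|z\|^2-K\langle\zeta\rangle^2$.
2. A finite function $F$ belongs to $\mathcal C_K$ if both of the following are convex:
$$c_1=\tfrac K2\|s\|^2-F,\qquad c_2=F+\tfrac K2\|\zeta\|^2-\tfrac1{2K}\|z\|^2.$$
3. $F$ is of *least squares type* if $\zeta=(\xi,\eta)$, $z=(v,w)$ and $F=F_1(\xi,v)+\frac12\|w-\sigma\eta\|^2$, with $\sigma\le K$.

Functions in $\mathcal C_K$ have $K$-Lipschitz gradients and are $K^{-1}$-strongly convex in $z$. We identify a symmetric matrix $Q$ with the form $\frac12s^TQs$.

**Definition 4 (operators).** Fix $h,\delta>0$, and let $\Gamma$ denote a standard Gaussian vector of the appropriate dimension. Define

$$F^*(\zeta,u)=\sup_z\{u^Tz-F(\zeta,z)\},\qquad \mathcal MF(s)=\mathbb EF(s+\delta\Gamma),$$

$$\mathcal T_VF(\zeta,z)=\inf_Y\mathbb EF\big(\zeta+\sqrt h\,\Gamma,\ z+Y(\Gamma)\big).$$

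The infimum is over square integrable functions $Y$ with values in $V$ and mean zero.

## 4 Proofs

Unless stated otherwise, $C$ denotes a constant depending only on $K$.

### 4.1 A Technical Lemma

**Lemma 1.** *Let $F\in\mathcal C_K$ be even and $0<\delta\le1$. Then*

$$\Pr\big(|\Psi(V,F)-\Psi(V',F)|>C\delta n\big)\le8\lceil\delta^{-4}\rceil(3/\delta^3)^{Kn}\,\pi(K,\delta).\tag{7}$$

*If $F$ is of least squares type, only forms of that type are needed in $\pi$.*

#### 4.1.1 Proof of Lemma 1

We use Lemmas 2–4, which are proved afterwards.

**Step 1: Fresh subspaces.** Put $T=\lceil\delta^{-4}\rceil$ and $h=1/T$. Let $V_1,\dots,V_T$ be independent copies of $V'$, independent of $(V,V')$. Define backwards

$$R_T=F,\quad R_{t-1}=\mathcal T_{V_t}R_t,\qquad R^\circ_T=F^*,\quad R^\circ_{t-1}=\mathcal T_{V_t^\perp}R^\circ_t.$$

Set $U_t=\mathcal MR_t$ and $U_t^\circ=\mathcal MR_t^\circ$. By Lemma 2, all these functions lie in $\mathcal C_K$. Starting from the Fenchel–Young inequality, Lemma 2.3 gives

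$$R_0(0)+R_0^\circ(0)\ge0.\tag{8}$$

The functions $U_t,U_t^\circ$ depend only on $V_{t+1},\dots,V_T$, so they are independent of $(V,V',V_t)$. The dependence is measurable, since each infimum can be taken over the projections of a fixed countable dense set of centered functions.

**Step 2: A union bound.** Let $W\in\{V,V'\}$. For every deterministic form $Q\in\mathcal C_K$,

$$\Pr\big(|\Psi(W,Q)-\Psi(V_t,Q)|>2\delta n\big)\le2\pi(K,\delta).$$

For $W=V'$, this follows by comparing both terms with $\Psi(V,Q)$. The same bound holds for the pair $W^\perp,V_t^\perp$, because $\Psi(W^\perp,Q)=-\Psi(W,Q^*)$.

Take a $\delta^2\sqrt n$-net of the ball $\mathcal B=\{\|s\|\le\sqrt n/\delta\}$ with at most $(3/\delta^3)^{Kn}$ points. At each net point, apply the first bound to $Q=\nabla^2U_t(s)$ and the second to $Q=\nabla^2U_t^\circ(s)$, conditionally on $V_{t+1},\dots,V_T$. By (12) and (14), moving to the nearest net point changes each value of $\Psi$ by at most $C\delta n$.

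Thus, outside an event whose probability is bounded by the right side of (7),

$$|\Psi(W,\nabla^2U_t(s))-\Psi(V_t,\nabla^2U_t(s))|\le C\delta n\tag{9}$$

for all $t$, all $s\in\mathcal B$ and both $W$. The analogous estimate holds for $W^\perp,V_t^\perp,U_t^\circ$. Outside $\mathcal B$, these differences are at most $Cn$.

If $F$ is of least squares type, Lemma 2.4 shows that $\nabla^2U_t(s)$ and $(\nabla^2U_t^\circ(s))^*$ are of that type too. These are the only forms used.

**Step 3: A lower bound.** Fix subspaces outside the exceptional event. Apply Lemma 4 to both $W$ and $V_t$, and then use (9) and (13). This gives

$$\mathcal T_WU_t(s)\ge\mathcal T_{V_t}U_t(s)-h\,e(s)\ge U_{t-1}(s)-h\,e(s),\qquad e(s)=Cn(\delta+\mathbf 1_{s\notin\mathcal B}).\tag{10}$$

Let $\hat z(\zeta)$ minimize $F(\zeta,\cdot)$ on $W$. The minimizer is unique and $F$ is even, so $\hat z$ is odd and has mean zero. Also $\nabla F(0)=0$, which gives $\|\hat z\|\le K^2\|\zeta\|$.

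Write $\zeta=\sqrt h(\Gamma_1+\dots+\Gamma_T)$ with independent standard Gaussians, and set

$$s_t=\mathbb E[(\zeta,\hat z)\mid\Gamma_1,\dots,\Gamma_t].$$

Then $s_0=0$ and $\mathbb E\|s_t\|^2\le Cn$, so $\Pr(s_t\notin\mathcal B)\le C\delta^2$. Given the past, $s_t-s_{t-1}$ has the form $(\sqrt h\,\Gamma_t,Y(\Gamma_t))$ with $Y$ centered and valued in $W$. Therefore (10) yields

$$\mathbb EU_t(s_t)\ge\mathbb E\,\mathcal T_WU_t(s_{t-1})\ge\mathbb EU_{t-1}(s_{t-1})-Ch\delta n.$$

Sum over $t$ and remove the smoothing at both ends by Lemma 3. The same argument applies to the even function $F^*$ on $W^\perp$. We obtain

$$\Psi(W,F)\ge R_0(0)-C\delta n,\qquad \Psi(W^\perp,F^*)\ge R_0^\circ(0)-C\delta n.\tag{11}$$

**Step 4: Duality.** By Lemma 2.2, (11) and (8),

$$\Psi(V,F)-\Psi(V',F)=\Psi(V,F)+\Psi(V'^\perp,F^*)\ge-2C\delta n.$$

Since (11) holds for both subspaces, we may exchange them. This proves (7). ∎

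**Lemma 2.** *Let $F,F^\circ\in\mathcal C_K$.*

1. *The functions $\mathcal MF$, $\mathcal T_VF$ and $F^*$ lie in $\mathcal C_K$.*
2. *$\Psi(V^\perp,F^*)=-\Psi(V,F)$.*
3. *If $F(\zeta,z)+F^\circ(\zeta,u)\ge z^Tu$ everywhere, then the pair $\mathcal T_VF,\mathcal T_{V^\perp}F^\circ$ satisfies the same inequality.*
4. *If $q(\eta,w)$ is a quadratic form and $F-q$ depends only on $(\xi,v)$, then so do $\mathcal T_VF-q$ and $\mathcal MF-q$.*

*Proof.* Part 1 is immediate for $\mathcal MF$. Let $\Delta=(\sqrt h\,\Gamma,Y)$, which is centered. For each $Y$, the function $\mathbb EF(s+\Delta)-\frac K2\|s\|^2$ is concave in $s$, and so is its infimum over $Y$. Moreover,

$$\mathbb EF(s+\Delta)+\tfrac K2\|\zeta\|^2-\tfrac1{2K}\|z\|^2=\mathbb Ec_2(s+\Delta)-\tfrac{Khk}2+\tfrac1{2K}\mathbb E\|Y\|^2.$$

The right side is jointly convex in $(s,Y)$ and at least $c_2(s)-Khk/2$. Its infimum over $Y$ is therefore finite and convex. Thus $\mathcal T_VF\in\mathcal C_K$.

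Completing squares gives

$$F^*+\tfrac K2\|\zeta\|^2-\tfrac1{2K}\|u\|^2=\sup_b\big\{c_1(\zeta,u/K+b)-\tfrac K2\|b\|^2\big\},$$

$$\tfrac K2(\|\zeta\|^2+\|u\|^2)-F^*=\inf_z\big\{c_2(\zeta,z)+\tfrac1{2K}\|z-Ku\|^2\big\}.$$

Both right sides are convex, so $F^*\in\mathcal C_K$.

For part 2, we have $F(\zeta,z)+F^*(\zeta,u)\ge0$ on $V\times V^\perp$, with equality at $z=\hat z$ and $u=\nabla_zF(\zeta,\hat z)\in V^\perp$. Part 3 follows from $\mathbb E(z+Y)^T(u+Y^\circ)=z^Tu$ for centered $Y\in V$ and $Y^\circ\in V^\perp$. Part 4 follows from $\mathbb Eq(s+\Delta)=q(s)+\mathbb Eq(\Delta)$. ∎

The next lemma takes the place of the third derivative assumption in [1].

**Lemma 3.** *For $F\in\mathcal C_K$, we have $|\mathcal MF-F|\le C\delta^2n$ and*

$$\|\nabla^2\mathcal MF(s)-\nabla^2\mathcal MF(s')\|_F\le\frac K\delta\|s-s'\|,\tag{12}$$

$$\mathcal T_V\mathcal MF\ge\mathcal M\mathcal T_VF.\tag{13}$$

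*Proof.* The first bound is Taylor's inequality. Gaussian integration by parts gives $\nabla^2\mathcal MF(s)=\delta^{-1}\mathbb E[\nabla F(s+\delta\Gamma)\Gamma^T]$. The coordinates of $\Gamma$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\mathbb E[b\Gamma^T]\|_F^2\le\mathbb E\|b\|^2$ for every random vector $b$. Take $b=\nabla F(s+\delta\Gamma)-\nabla F(s'+\delta\Gamma)$ to obtain (12). Finally, (13) holds because the infimum of an average is at least the average of the infima. ∎

**Lemma 4.** *Quadratic forms $Q,Q'\in\mathcal C_K$ satisfy*

$$|\Psi(V,Q)|\le Cn,\qquad|\Psi(V,Q)-\Psi(V,Q')|\le C\sqrt n\,\|Q-Q'\|_F.\tag{14}$$

*If $U=\mathcal MF$ with $F\in\mathcal C_K$, and $h\le\delta^4\le1$, then for every $s$ and $V$,*

$$\big|\mathcal T_VU(s)-U(s)-h\Psi(V,\nabla^2U(s))\big|\le Ch\delta n.\tag{15}$$

*Proof.* Let $P_V$ be the orthogonal projection onto $V$. The minimizer of $Q$ on $V$ is $M\zeta$, where

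$$P_V(Q_{z\zeta}+Q_{zz}M)=0,\qquad\|M\|\le K^2.\tag{16}$$

With $N=\binom IM$, we have $\Psi(V,Q)=\frac12\operatorname{Tr}N^TQN$ and $\|NN^T\|_F\le C\sqrt n$. Using the minimizer of each form in the other proves (14).

Now take $Q=\nabla^2U(s)$. Let $J(Y)$ be the expectation minimized in $\mathcal T_VU(s)$, and put $Y_*=\sqrt h\,M\Gamma$. The heat equation gives

$$J(Y_*)-U(s)=\frac12\int_0^h\mathbb E\operatorname{Tr}N^T\nabla^2U(s+\sqrt t\,N\Gamma)N\,dt.$$

By (12), this differs from $h\Psi(V,Q)$ by at most $Ch^{3/2}n/\delta$.

It remains to show that $Y_*$ is nearly optimal. Let $r=P_V\nabla_zU(s+\sqrt h\,N\Gamma)$. Since $Y-Y_*$ is centered and valued in $V$, strong convexity gives

$$J(Y)-J(Y_*)\ge\mathbb E(r-\mathbb Er)^T(Y-Y_*)+\tfrac1{2K}\mathbb E\|Y-Y_*\|^2\ge-\tfrac K2\mathbb E\|r-\mathbb Er\|^2.$$

By (16), the Jacobian of $r$ in $\Gamma$ is $\sqrt h\,P_V$ applied to the $z$-rows of $(\nabla^2U(s+\sqrt h\,N\Gamma)-Q)N$. By (12), its Frobenius norm is at most $Ch\|\Gamma\|/\delta$. The Gaussian Poincaré inequality gives $\mathbb E\|r-\mathbb Er\|^2\le Ch^2n/\delta^2$. Both errors are at most $Ch\delta n$. ∎

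### 4.2 Proof of Theorem 3

**Lemma 5.** *Let $F$ be even and $K$-pseudo-Lipschitz, and let $0<\theta\le1$. Suppose that for each $s=(\zeta,z)$ there is $p$ with $\|p\|\le2K\langle s\rangle$ and*

$$F(\zeta,z')\ge F(s)+p^T(z'-z)-\theta\langle s\rangle^2\quad\text{for all }z'.\tag{17}$$

*Then some even $\tilde F\in\mathcal C_{K'}$, with $K'=K'(K,\theta)$, satisfies $|\tilde F-F|\le3\theta\langle s\rangle^2$.*

*Proof.* Put $a=\|\zeta'-\zeta\|$, $b=\|z'-z\|$ and $M=K+2K^2/\theta$. Then

$$|F(\zeta',z')-F(\zeta,z')|\le K(2\langle s\rangle+a+2b)a\le\theta\langle s\rangle^2+\theta b^2+Ma^2.$$

Combine this with (17). For each $s$, the function $J=F+M\|\zeta\|^2+\theta\|z\|^2$ has an affine minorant with value $J(s)-2\theta\langle s\rangle^2$ at $s$. Its slope $(2M\zeta,p+2\theta z)$ has norm at most $D\langle s\rangle$, where $D=2(M+K+1)$.

Let $\operatorname{co}J$ be the convex envelope of $J$. Put $\tau=2\theta/D^2$ and

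$$J_\tau(s)=\min_{s'}\big\{\operatorname{co}J(s')+\|s-s'\|^2/(2\tau)\big\}.$$

This Moreau envelope is even and convex, and its gradient is $\tau^{-1}$-Lipschitz. The affine minorants give $J-3\theta\langle s\rangle^2\le J_\tau\le J$. Take $\tilde F=J_\tau-M\|\zeta\|^2+\theta\|z\|^2$. ∎

**Part 1.** An admissible $F$ satisfies (17) for every $\theta$, with $p$ a subgradient. For small $\theta$, comparison with $z=0$ shows that the minimizers of $F$ and $\tilde F$ on any subspace have norm at most $C\langle\zeta\rangle$. Hence

$$|\Psi(V,F)-\Psi(V,\tilde F)|\le C\theta n\quad\text{for every }V.\tag{18}$$

Choose $\theta$ small, and then apply Lemma 1 to $\tilde F$ with $\delta$ small.

**Part 2.** The minimizer is odd in $\zeta$, so the odd part of $g$ has expectation zero. We may therefore take $g$ even. Put $F_\rho=F+\rho g$ for small $\rho>0$. If $p\in\partial_zF(s)$ and $b=\|z'-z\|$, then

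$$F_\rho(\zeta,z')-F_\rho(s)-p^T(z'-z)\ge\frac{b^2}{2K}-\rho K(2\langle s\rangle+b)b\ge-C\rho^2\langle s\rangle^2.$$

Thus, after enlarging $K$, Lemma 5 and (18) apply to $F_\rho$ with $\theta=C\rho^2$. At $z=\hat z$ we may choose $p\in V^\perp$, which gives

$$\big|\min_VF_\rho-\min_VF-\rho\,g(\zeta,\hat z)\big|\le C\rho^2\langle\zeta\rangle^2.\tag{19}$$

Apply Lemma 1 to the approximations of $F$ and $F_\rho$. Outside an event bounded as in (4), each of the two values of $\Psi$ differs between $V$ and $V'$ by at most $C\rho^2n$. By (19), the expectations of $g$ differ by at most $C\rho n$. Choose $\rho$ small.

**Part 3.** Apply Lemma 5 only to $F_1$ and $F_1+\rho g$. The remaining form $\frac12\|w-\sigma\eta\|^2$ already lies in $\mathcal C_{1+\sigma^2}$. The approximations are then of least squares type, and the last assertion of Lemma 1 applies. ∎

### 4.3 Proof of Theorem 1

**Parts 1 and 2.** Take

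$$V_A=\{(v,Av):v\in\mathbb R^n\},\qquad F=f(X(\xi)+v)+\tfrac12\|w-\sigma\eta\|^2.$$

Then $\Psi(V_A,F)=n\bar\Phi(A)$. Since $0\le f\le K\langle x\rangle^2$, moving a distance $\langle x\rangle$ along a subgradient shows that its norm is at most $4K\langle x\rangle$. So $F$ is admissible with an enlarged constant, and it is strongly convex in $z$ when $f$ is strongly convex.

For a form $Q$ of least squares type, put $H=Q_{vv}$ and $B=Q_{v\xi}$. Direct minimization gives

$$2\Psi(V_A,Q)=\operatorname{Tr}Q_{\xi\xi}+\sigma^2(m-n)-\operatorname{Tr}(BB^T-\sigma^2H)(A^TA+H)^{-1}.$$

Condition (2) holds along every bounded sequence, and therefore uniformly on bounded sets of $S,H,H^{-1}$. Hence the restricted $\pi(L,1/L)$ is superexponentially small for each $L$, and Theorem 3 gives both conclusions.

Conversely, for $S\succeq0$ take $\sigma=0$, $f(x)=\frac12x^THx$ and $x_0=H^{-1}S^{1/2}\xi$. Then

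$$2n\bar\Phi(A)=\operatorname{Tr}SH^{-1}-\operatorname{Tr}S(A^TA+H)^{-1}.$$

This gives (2) for $S\succeq0$, and then for all symmetric $S$ by linearity.

**Part 3.** For $0<\theta\le1$, the function $f_\theta(x)=\min_{x'}\{f(x')+\|x-x'\|^2/(2\theta)\}$ is symmetric-regular, with a constant depending on $\theta$. It is strongly convex when $f$ is. By Cauchy–Schwarz,

$$\|y-Ax'\|^2\le(1+\theta K^2)\big(\|y-Ax\|^2+\|x-x'\|^2/\theta\big).\tag{20}$$

Thus the cost $\Phi_\theta$ for $f_\theta$ satisfies $\Phi_\theta\le\Phi\le(1+\theta K^2)\Phi_\theta$, and $\Phi\le\|y\|^2/(2n)$.

For the minimizing pair $(x,x')$, we have $\|x-x'\|^2\le\theta\|y\|^2$. By (20), $x'$ is optimal for the original objective up to $C\theta\|y\|^2$. In the strongly convex case this gives $\|x-\hat x\|\le C\sqrt\theta\|y\|$. The errors in the averages therefore vanish as $\theta\to0$, uniformly in $A$ and $n$. Apply parts 1 and 2 to $f_\theta$.

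**Part 4.** Add a constant to $f$ so that $f(x_0)=K^2n$. Then $0\le f\le2K^2n$ on the box. Represent the signs as $\operatorname{sign}\xi_i$, and let $\psi:\mathbb R\to[-1,1]$ be odd and Lipschitz. With $\circ$ denoting the entrywise product, put

$$F_1(\xi,v)=\min_{\|b\|_\infty\le K}\big\{f(x_0+\psi(\xi)\circ b)+\|v-b\|^2/(2\theta)\big\}.$$

This function is even in $(\xi,v)$ and convex in $v$. The box makes it $O(\sqrt n)$-Lipschitz in $\xi$, and pseudo-Lipschitz with quadratic growth in $v$. So Theorem 3 applies as before.

By (20), the resulting normalized cost differs from $\bar\Phi(A)$ by at most $C\theta+C\|\psi-\operatorname{sign}\|_{L^2(\mathcal N(0,1))}$. Both terms can be made arbitrarily small. ∎

### 4.4 Proof of Theorem 2

Fix any $A$ with $\|A\|\le K$ and a large integer $J$. Put $\mu=4^{-J}$ and $f_\mu=\lambda\|\cdot\|_1+\frac\mu2\|\cdot\|^2$. Let $x^\mu$ and $\Phi_\mu$ be the corresponding solution and cost, and let $r=y-Ax^\mu$.

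**Step 1: The residual avoids spans of few columns.** For an even convex regularizer, the residual is an odd 1-Lipschitz function of $y$. Thus $r$ is a centered $C$-Lipschitz function of a standard Gaussian vector.

Let $P_I$ project onto the span of the columns indexed by $I$. The Poincaré inequality gives $\mathbb E\|P_Ir\|^2\le C|I|$. For each fixed $0<\theta\le1$, Gaussian concentration and a union bound give

$$\max_{|I|\le\theta n}\|P_Ir\|\le C\sqrt{n\theta\log(e/\theta)}\tag{21}$$

with probability $1-o(1)$, uniformly in $A$. We also have $\|y\|^2\le Cn$ with probability $1-o(1)$. On that event, a LASSO solution satisfies $\|\hat x\|_1\le Cn$ and $\|A\hat x\|\le C\sqrt n$.

**Step 2: Truncation.** For real $a$, we have $\sum_{j\in\mathbb Z}\min(2^{-j}a^2,2^j)\le4|a|$. Hence some integer $j\in(J,2J]$ satisfies

$$\sum_i\min(2^{-j}\hat x_i^2,2^j)\le Cn/J.$$

Write $\hat x=x'+u$, where $x'$ keeps the entries of modulus at most $2^j$. Then $\|x'\|^2\le C2^jn/J$, and $u$ has at most $C2^{-j}n/J$ nonzero entries. We may assume (21) for all $J$ possible values $\theta=C2^{-j}/J$. Since $\log(e/\theta)\le CJ$,

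$$|r^TAu|\le C2^{-j/2}\sqrt n\,\big(\|A\hat x\|+K\|x'\|\big)\le Cn/\sqrt J.$$

**Step 3: Comparison.** Optimality gives $A^Tr\in\partial f_\mu(x^\mu)$, so $f_\mu(x^\mu)\le f_\mu(x')+r^TA(x^\mu-x')$. Expanding $\|y-A\hat x\|^2$ around $r$ yields

$$n(\Phi_\mu-\Phi)+\tfrac12\|A(x^\mu-\hat x)\|^2\le\tfrac\mu2\|x'\|^2+r^TAu\le Cn/\sqrt J.$$

Both terms on the left are nonnegative and always at most $C\|y\|^2$. Their expectations are therefore at most $Cn/\sqrt J+o(n)$, uniformly in $A$.

Theorem 1 applies to $\Phi_\mu$ and to $\|r\|^2/n=2\Phi_\mu-2f_\mu(x^\mu)/n$. Taking $J$ large proves the claims for the LASSO cost and residual. Subtracting half the second from the first gives $\lambda\|\hat x\|_1/n$. ∎

### 4.5 Proof of the Remark

For admissible $F$, minimizers have norm at most $C\langle\zeta\rangle$. Hence $\zeta\mapsto\min_VF$ is $C$-pseudo-Lipschitz, and its variance is at most $Cn$ by the Poincaré inequality. The same holds for $F_\rho$, so (19) gives concentration of $g/n$. The approximations in Sections 4.3 and 4.4 hold in $L^1$, uniformly in the matrix. Thus $\mathbb E|Z-\bar Z|\to0$ for each stated quantity.

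A symmetric law of finite variance is the law of an odd $L^2$ function of a standard Gaussian. Such a function is an $L^2$ limit of odd Lipschitz functions. Under (3), replacing $x_0$ by $x_0'$ changes the objective, as a function of $v$, by at most

$$C(\langle x_0\rangle+\langle x_0'\rangle+\|\nu\|)\|x_0-x_0'\|$$

at both minimizers. This controls the cost, and strong convexity controls the solution, uniformly in $A$. For Theorem 1.3 and Theorem 2, use instead $\|y-y'\|\le K\|x_0-x_0'\|$. The residual, which is the gradient of $n\Phi$ in $y$, is Lipschitz in $y$, and so is the solution in the strongly convex case. ∎

### 4.6 Proof of Theorem 4

**Step 1: Quadratic objectives.** Let $V_A$ be the range of

$$E:(v^1,\dots,v^\ell)\mapsto(v^1,B_1v^1,\dots,v^\ell,B_\ell v^\ell).$$

For a form $Q\in\mathcal C_L$,

$$2\Psi(V_A,Q)=\operatorname{Tr}Q_{\zeta\zeta}-\operatorname{Tr}Q_{\zeta z}E(E^TQ_{zz}E)^{-1}E^TQ_{z\zeta}.$$

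The spectrum of $E^TQ_{zz}E$ lies in a fixed compact subset of $(0,\infty)$. Approximate the inverse there by a polynomial and expand into blocks. Trace equivalence then makes $\pi(L,1/L)$ superexponentially small.

**Step 2: A convex encoding.** Define

$$D_t(s,v)=\sup_{s'}\big\{\|v-\phi_t(s')\|^2-2K^2\|s-s'\|^2\big\}.$$

This function is even, and

$$\|v-\phi_t(s)\|^2\le D_t(s,v)\le2\|v-\phi_t(s)\|^2.$$

Also $D_t+2K^2\|s\|^2-\|v\|^2$ is a supremum of affine functions. It is therefore convex with quadratic growth, and hence pseudo-Lipschitz. For small $\kappa>0$, put

$$F=\sum_{t=1}^\ell\kappa^{2t}\big(D_t(s^{t-1},v^t)+\kappa\|w^t\|^2\big),$$

where all $v^t,w^t$ are free variables. Term $t$ supplies curvature at least $\kappa^{2t+1}$ in $(v^t,w^t)$, and later terms remove only $O(\kappa^{2t+2})$. Thus $F$ is admissible and strongly convex in $z$, with constants depending on $K,\ell,\kappa$.

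**Step 3: The minimizer follows the iteration.** In the minimizer on $V_A$, keep the first $t-1$ steps and replace the rest by the exact continuation of (5). The earlier terms of $F$ do not change, and $D_t,\dots,D_\ell$ vanish. Minimality gives

$$\|v^t-\phi_t(s^{t-1})\|^2\le C\kappa\|s^{t-1}\|^2,\qquad C=C(K,\ell).$$

By induction, the minimizer is within $C\sqrt\kappa\|\zeta\|$ of the true trajectory. Apply Theorem 3.2 with $\kappa$ small.

For the converse, linear maps $\phi_t$ and a quadratic $g$ compute $\zeta^Tp(A)\zeta$, whose mean is $\operatorname{Tr}p(A)$. ∎

### 4.7 Proof of Proposition 1

Write $\Lambda(A)=\operatorname{Tr}S(A^TA+H)^{-1}$. Constants now also depend on the bounds for $S,H,H^{-1}$.

**Part 1.** We use a replacement argument as in [17] and count the exceptional steps. As a function of one row or column $a$,

$$\Lambda=\Lambda_0+q_1(a)/q_2(a),\qquad q_2\ge c,\qquad|q_1/q_2|\le C,$$

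where $\Lambda_0$ does not depend on $a$, and $q_1,q_2$ are quadratic polynomials whose coefficients have bounded norms.

For a row, take $q_1=-a^TRSRa$ and $q_2=1+a^TRa$, where $R$ is the resolvent without that row.

For column $j$, let $A_0$ be $A$ with that column set to zero. Let $R$ be the inverse of the principal submatrix of $A^TA+H$ omitting $j$, padded with zeros. Put $b=A_0^Ta+He_j$ and $u=e_j-Rb$. The Schur complement formula gives

$$q_1=u^TSu,\qquad q_2=\|a\|^2+H_{jj}-b^TRb=u^T(A^TA+H)u\ge c\|u\|^2\ge c.$$

The coefficients are bounded because $R$, $RA_0^T$ and $A_0RA_0^T$ are bounded.

Let $g_i$ be the corresponding vectors of $G$. They also satisfy (6), after enlarging $\delta_n$. Telescope $\Lambda(A)-\Lambda(G)$, exchanging $a_i$ and $g_i$ while $a_1,\dots,a_{i-1},g_{i+1},\dots$ are fixed.

Call a vector *typical* if it satisfies the estimate in (6) for four matrices, each normalized to norm one. These are the quadratic coefficients of $q_1,q_2$ and the outer products of their linear coefficients with themselves. If both vectors are typical, the exchange changes $\Lambda$ by $o(1)$. Otherwise it changes $\Lambda$ by at most $2C$.

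Given $G$ and the earlier $a$'s, the vector $a_i$ is atypical with probability at most $4\delta_n$. The probability that at least $\epsilon n$ of them are atypical is at most $2^{m+n}(4\delta_n)^{\epsilon n}$, which is superexponentially small. For the $g_i$, condition on $A$ and reverse the order. This proves (2).

For a product $p$, expand its trace in the rank-one matrix carrying $a$. The part that depends on $a$ is a fixed polynomial in finitely many forms of degree at most two in $a$. When $\|A\|,\|G\|\le K$, every intermediate matrix has norm at most $2K$, so these forms and their coefficients are bounded. The same count applies. Conditioning multiplies the probabilities by at most four.

**Part 2.** With $R=(A^TA+H)^{-1}$, we have $\nabla\Lambda=-2ARSR$ and $\|AR\|\le C$. So $\Lambda$ is $C\sqrt n$-Lipschitz, and a deviation of $\epsilon n$ has probability at most $2e^{-c\epsilon^2n/\alpha_n}$.

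**Part 3.** The first claim is immediate. A perturbation of rank $r$ changes the resolvent by a bounded matrix of rank at most $2r$, and so changes $\Lambda$ by $O(r)$.

**Part 4.** First take i.i.d. uniform signs. Since $\|AR^{1/2}\|\le1$, the second derivative of $\Lambda$ in a direction $E$ is at most $C\|E\|_F^2$ in absolute value. Thus $\Lambda+C\|A\|_F^2$ is convex and $C\sqrt n$-Lipschitz on the cube $[-m^{-1/2},m^{-1/2}]^{mn}$. The added term is constant on the vertices.

Talagrand's inequality [18] states that a convex 1-Lipschitz function of independent signs deviates from its median by $t$ with probability at most $4e^{-t^2/16}$. So $\Lambda/n$ has deviation probabilities $O(e^{-cn^2})$. The same holds for Gaussian matrices, and the medians agree asymptotically by part 1. Theorem 3 now bounds each exceptional event $\Omega$ in Theorem 1.1 and 1.2 by $e^{-c'n^2}$.

The given law $\mathbb P'$ of $(A,A')$ has relative entropy $o(n^2)$ with respect to this reference law $\mathbb P$. The entropy inequality gives

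$$\mathbb P'(\Omega)\le\frac{D(\mathbb P'\|\mathbb P)+\log2}{\log(1/\mathbb P(\Omega))}\to0.\qquad∎$$

### 4.8 Proof of Proposition 2

**Part 1.** Let $u$ be a unit vector. Let $G,A'$ be independent matrices with i.i.d. $\mathcal N(0,1/m)$ entries, and put $A=G(I-uu^T)$. Then $A,A'$ are ridge equivalent by Proposition 1.

Take $x_0=0$, $\sigma=0$, and, up to an additive constant, either $f(x)=\|x-\sqrt nu\|^2$ or $f(x)=\min_\pm\|x\pm\sqrt nu\|^2$. In both cases $\Phi(A)=0$, while

$$\Phi(A')=u^TA'^TA'(A'^TA'+2I)^{-1}u.$$

This variable lies in $[0,1]$. Its mean has a positive limit by rotation invariance and the Marchenko–Pastur law.

**Part 2.** Draw $M=\lceil e^{(L+1)n}\rceil$ independent copies $G_1,\dots,G_M$ of $A'$. For fixed bounds and accuracy, the pairs $(H,S)$ have an operator norm net of size $e^{Cn^2}$. At each net point, $\Lambda(G_i)/n$ deviates from its mean with probability at most $2e^{-cn^2}$. The probability that $n$ of the matrices deviate at a common net point is at most

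$$e^{Cn^2}M^n(2e^{-cn^2})^n,$$

which is summable. By Borel–Cantelli, we can fix lists for which this eventually never happens, for all rational bounds and accuracies. Let $A$ be uniform on the list. Each deviation probability in (2) is then eventually at most $n/M+2e^{-cn^2}\le e^{-Ln}$.

Let $P_i$ project onto the row space of $G_i$. Let $\mathcal K$ be the convex hull of the centered balls of radius $\sqrt m$ in these row spaces. Take $x_0\sim\mathcal N(0,I)$, $\sigma=0$ and $f(x)=\operatorname{dist}(x,\mathcal K)^2$, which is symmetric-regular. The choice $x=P_ix_0$ gives

$$n\bar\Phi(G_i)\le\mathbb E(\|P_ix_0\|-\sqrt m)_+^2\le1.$$

Now let $P$ project onto the row space of $A'$. The vector $u=Px_0/\|Px_0\|$ is uniform on the sphere, so $\|P_iu\|^2$ has the Beta law with parameters $m/2$ and $(n-m)/2$. Hence some $\theta<1$ satisfies $\Pr(\|P_iu\|>\theta)\le e^{-(L+2)n}$ for large $n$. With probability tending to one, $\sup_{b\in\mathcal K}u^Tb\le\theta\sqrt m$. On this event, every $x$ satisfies

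$$\|Px_0\|\le\|P(x-x_0)\|+\operatorname{dist}(x,\mathcal K)+\theta\sqrt m.$$

Finally, $\|Px_0\|/\sqrt m\to1$, and the least nonzero singular value of $A'$ tends to $\sqrt2-1$. Thus $\Phi(A')\ge c(1-\theta)^2$ with probability tending to one. ∎
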